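# A Short Proof that Estimates of the Temporal 1-Form Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilshin, Kvalheim, Scott and Revzen showed that the differential of an oscillator's asymptotic phase, its "Temporal 1-Form", can be recovered by least squares from state–velocity pairs as the sample grows and the noise shrinks. We give a short proof of their theorem. It rests on one observation: near the limit cycle, the difference between two candidate forms would keep doubling along trajectories, so a bounded difference is zero. The proof (i) needs no algebraic topology and constructs no phase functions; (ii) obtains convergence and its rate from a single compactness argument; (iii) removes two hypotheses; (iv) improves the constants. The rate as originally printed lacks a square root, which we restore and show to be necessary.

## I. Phase as a target of estimation

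The lasting effect of a perturbation on a stable oscillator is a shift of its asymptotic phase, so it is useful to be able to learn phase from measurements. Wilshin, Kvalheim, Scott and Revzen [1] do this by fitting the differential of phase to observed states and velocities. Their main theorem [1, Theorem 3] says that the fit converges uniformly on any well sampled, forward invariant neighborhood of the limit cycle, and it gives a rate.

Here we reprove that theorem from the chain rule, the triangle inequality and compactness. The main text describes the idea. The Supplemental Information (SI), which can be read on its own, has the precise statement and the complete proof.

## II. Differential equations

An "oscillator" is a system $\dot x=f(x)$ restricted to the basin of an exponentially stable periodic orbit $\Gamma$, the "limit cycle". Its asymptotic phase $\phi$ is an angle that advances at a constant rate $\omega$ along every trajectory. Although $\phi$ is defined only modulo $2\pi$, its differential $d\phi$ is single valued. This is the Temporal 1-Form. It is "closed", meaning that it is locally the differential of a function, and it satisfies

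$$\langle d\phi,f\rangle=\omega. \tag{1}$$

## III. Estimating phase by least squares

Given noisy pairs $(x_i,\dot x_i)$, the estimator of [1] looks in a compact class of closed forms $\beta$ for one that makes

$$\frac1N\sum_{i=1}^N\big(\langle\beta(x_i),\dot x_i\rangle-\omega\big)^2$$

small. This cost sees only the component of $\beta$ along the motion. The content of the theorem is that the other components, which determine the level sets of phase (the "isochrons"), are recovered too.

## IV. Argument

### A. Uniqueness by doubling

Suppose two closed forms satisfy (1). Their difference annihilates $f$ and is preserved by the flow. Near $\Gamma$ there is a time $\tau$ over which the flow shrinks displacements transverse to $f$ by at least half. A covector that measures only transverse displacement, and whose readings are preserved, must therefore at least double in length over that time. If it stays bounded, it is zero (Lemma 1).

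### B. From uniqueness to convergence

By uniqueness and compactness, every form in the class at distance at least $r$ from $d\phi$ has noise-free cost at least some $m(r)>0$. By the triangle inequality, the estimate has small noise-free cost. Together these give convergence. Since the cost is quadratic in the error, a single value of $m$ also gives the rate (Theorem 1).

## V. Comparison with the earlier proof

The only earlier proof of this theorem that we know is the one in [1]. Lemma and theorem numbers in the middle column refer to that paper.

| Step | In [1] | Here |
|---|---|---|
| Uniqueness on the region $U$ | Deformation retract $U$ onto $\Gamma$ through a tubular neighborhood, deduce that all periods lie in $2\pi\mathbb Z$, integrate to a circle-valued phase, and prove such phases unique (Lemmas 2 and 3, Theorem 1) | A bounded quantity that keeps doubling is zero |
| Effect of noise | Expand the cost, bound the cross terms, and solve a quadratic inequality (Theorem 2) | Triangle inequality |
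| Convergence | Compactness | Compactness |
| Rate | A second uniqueness argument, a second compactness argument, and rescaling (Lemma 4) | Rescaling only |

Our uniqueness argument uses the exponential rate of attraction, which the topological one does not need. That rate is a standing hypothesis of the theorem, so no case is lost.

## VI. Conclusion

Uniqueness of the Temporal 1-Form can be checked one trajectory at a time, and the convergence theorem then follows in a few lines. The shorter proof also gives slightly more.

1. The sampled forward invariant region need not contain the limit cycle. It may lie on one side of a planar cycle, or consist of the trajectories leaving a small open ball.
2. The class of forms need not be star-shaped.
3. The constants in the rate are smaller.

---

# Supplemental Information (SI)

## A. Review of differential forms

We treat a 1-form $\beta$ on a subset of $\mathbb R^n$ as a continuous field of row vectors, so that $\langle\beta(x),v\rangle=\beta(x)v$. Euclidean and operator norms are written $\|\cdot\|$, and $\|\beta\|_A:=\sup_{x\in A}\|\beta(x)\|$.

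A 1-form on an open set is *closed* if it is locally $dh$ for a $C^1$ function $h$. Equivalently, its integral around the boundary of every solid triangle in the set vanishes. In particular, uniform limits of closed forms are closed.

## B. Temporal 1-Form

Let $f$ be a $C^1$ vector field on an open set $\mathbf X\subset\mathbb R^n$, with $C^1$ flow $\Phi$. We assume that $\mathbf X$ is the basin of an exponentially stable nonstationary periodic orbit $\Gamma$ of period $T=2\pi/\omega$. Thus every trajectory converges to $\Gamma$, and there are $C,\lambda>0$ with

$$\operatorname{dist}(\Phi_t(x),\Gamma)\le Ce^{-\lambda t}\operatorname{dist}(x,\Gamma)$$

for all $t\ge0$ and all $x$ near $\Gamma$. In particular $f$ has no zeros. Let $\Pi(x)$ be the orthogonal projection onto $f(x)^\perp$.

We use stability in its usual linearized form. Put $x=p+sv$ with $p\in\Gamma$, divide by $s$, and let $s\downarrow0$. Since $\Gamma$ is an embedded $C^1$ curve tangent to $f$, this gives $\|\Pi(\Phi_t(p))\,\mathsf D\Phi_t(p)v\|\le Ce^{-\lambda t}\|v\|$. Hence for a fixed, sufficiently large $\tau>0$,

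$$V:=\Big\{x\in\mathbf X:\ \|\Pi(\Phi_\tau(x))\,\mathsf D\Phi_\tau(x)\|<\tfrac12\Big\} \tag{S1}$$

is an open neighborhood of $\Gamma$.

The asymptotic phase $\phi:\mathbf X\to\mathbb R/2\pi\mathbb Z$ satisfies $\phi\circ\Phi_t=\phi+\omega t$ [2]. As in [1], the statement of the theorem presupposes that $\phi$ exists and is $C^1$. Its differential $d\phi$ is then closed by definition, and differentiating in $t$ gives (1). The proof of Theorem 1 uses no other property of $d\phi$.

The estimation results of [1] extend those of Kvalheim [3, Sec. 3.4], and Namura et al. [4] study a related regression numerically. The ingredients of our proof are classical. The link between differentials of first integrals and the multipliers of a periodic orbit goes back to Poincaré [5]. Identity (S2) below is the integrated form of the "adjoint equation" of phase reduction, used on the cycle in [6] and away from it in [7–9]. On the cycle, uniqueness of its normalized periodic solution is standard; see for example [10, Lemma 2.5]. The growth of the other solutions, which drives Lemma 1, is also the reason that equation is integrated backward in numerical work [8].

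Our compactness step is the usual argument for consistency of M-estimators [11], and the final rescaling is the one in [1, Lemma 4]. Our contribution is to replace the topological part of [1] by adjoint growth and to shorten the rest. No result of [1] is used.

## C. Uniqueness of the Temporal 1-Form

**Lemma 1.** *Let $U\subset\mathbf X$ be open and forward invariant. Let $\beta$ be a closed 1-form on $U$ that is bounded along each forward trajectory and satisfies $\langle\beta,f\rangle\equiv0$. Then $\beta=0$.*

*Proof.* Near any $y\in U$ write $\beta=dh$. Since $\langle dh,f\rangle=0$, we have $h\circ\Phi_s=h$ near $y$ for small $|s|$. Differentiating at $y$ gives $\beta(\Phi_s(y))\,\mathsf D\Phi_s(y)=\beta(y)$. Taking $y=\Phi_t(x)$ and using the chain rule, we see that $t\mapsto\beta(\Phi_t(x))\,\mathsf D\Phi_t(x)$ is locally constant. Therefore

$$\beta(x)=\beta(\Phi_t(x))\,\mathsf D\Phi_t(x)\qquad(x\in U,\ t\ge0). \tag{S2}$$

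Because $\beta$ annihilates $f$, we have $\beta=\beta\Pi$. So (S1) and (S2) give $\|\beta(y)\|\le\frac12\|\beta(\Phi_\tau(y))\|$ for all $y\in U\cap V$.

Given $x\in U$, choose $t\geq 0$ so large that the forward trajectory of $y=\Phi_t(x)$ stays in $V$. Then

$$\|\beta(y)\|\le2^{-k}\|\beta(\Phi_{k\tau}(y))\|\longrightarrow0\qquad(k\to\infty).$$

Thus $\beta(y)=0$, and $\beta(x)=0$ by (S2). ∎

*Remark 1.* Forward trajectories have compact closure in $\mathbf X$. Taking $U=\mathbf X$ therefore shows that $d\phi$ is the only closed form on $\mathbf X$ satisfying (1), which is the uniqueness claim of [1, Theorem 1]. The same proof works on a manifold, with any Riemannian metric.

## D. The Temporal 1-Form estimated from noisy data

### 1. Assumptions about the data

Fix a compact set $K\subset\mathbf X$ and a Borel probability measure $\mu$ on $K$. The data are random pairs $(x_i,\dot x_i)$ with $x_i\in K$ and $\dot x_i=f(x_i)+\eta_i$. For a 1-form $\beta$ on $K$, define the observed, noise-free and limiting costs

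$$\begin{aligned}
\widehat J_N(\beta)&:=\frac1N\sum_{i=1}^N\big(\langle\beta(x_i),f(x_i)+\eta_i\rangle-\omega\big)^2,\\
J_N(\beta)&:=\frac1N\sum_{i=1}^N\big(\langle\beta(x_i),f(x_i)\rangle-\omega\big)^2,\\
J(\beta)&:=\int_K\big(\langle\beta,f\rangle-\omega\big)^2\,d\mu.
\end{aligned}$$

(Two displays in [1] write $\rho\,d\mu$ with $\rho$ undefined. We follow the proof there and write $d\mu$.) Put $S_N:=\big(\frac1N\sum_{i=1}^N\|\eta_i\|^2\big)^{1/2}$.

Let $\mathcal F$ be a set of 1-forms on $K$, each closed on the interior of $K$, and suppose $\mathcal F$ is contained in a compact set for the norm $\|\cdot\|_K$. Then $M:=\sup_{\beta\in\mathcal F}\|\beta\|_K$ is finite. Fix $\epsilon\ge0$. We assume that $d\phi\in\mathcal F$, and that the estimates $\widehat{d\phi}_N\in\mathcal F$ satisfy

$$\widehat J_N(\widehat{d\phi}_N)\le\widehat J_N(d\phi)+\epsilon. \tag{S3}$$

Part (a) of the theorem also uses the probabilistic hypotheses of [1]: $\mathbb E\|\eta_i\|^2\le\kappa$ for all $i$, and almost surely

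$$\frac1N\sum_{i=1}^N\big(\|\eta_i\|^2-\mathbb E\|\eta_i\|^2\big)\to0,\qquad \sup_{\beta\in\mathcal F}|J_N(\beta)-J(\beta)|\to0. \tag{S4}$$

### 2. Convergence of the estimates

**Theorem 1** (cf. [1, Theorem 3]). *Let $U\subset K$ be open in $\mathbf X$, forward invariant, and contained in the support of $\mu$.*

*(a) Under the probabilistic hypotheses above,*

$$\lim_{\kappa+\epsilon\to0}\ \limsup_{N\to\infty}\|\widehat{d\phi}_N-d\phi\|_U\overset{\mathrm{a.s.}}{=}0.$$

*More precisely, for each $r>0$ there is $\sigma>0$, depending only on $r,f,U,\mu,\mathcal F$, such that if $\kappa+\epsilon<\sigma$, then almost surely $\|\widehat{d\phi}_N-d\phi\|_U<r$ for all large $N$.*

*(b) Write $\operatorname{aff}(\mathcal F)$ for the affine hull of $\mathcal F$, and suppose that for some $\delta>0$,*

$$\beta\in\operatorname{aff}(\mathcal F)\ \text{ and }\ \|\beta-d\phi\|_U\le\delta\quad\Longrightarrow\quad\beta\in\mathcal F. \tag{S5}$$

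*Then there is $c>0$ such that*

$$c\,\|\beta-d\phi\|_U^2\le J(\beta)\qquad\text{for all }\beta\in\mathcal F. \tag{S6}$$

*For every such $c$, whenever $S_N^2\le\zeta(N)$ and $|J_N(\widehat{d\phi}_N)-J(\widehat{d\phi}_N)|\le\xi(N)$, we have*

$$c\,\|\widehat{d\phi}_N-d\phi\|_U^2\le\Big[\big(\|d\phi\|_K+\|\widehat{d\phi}_N\|_K\big)\sqrt{\zeta(N)}+\sqrt\epsilon\Big]^2+\xi(N). \tag{S7}$$

*If $\|d\phi\|_K,\|\widehat{d\phi}_N\|_K\le M_0$, the right side is at most $\big[2M_0\sqrt{\zeta(N)}+\sqrt\epsilon\big]^2+\xi(N)$.*

Two remarks relate this statement to the original. The proof does not depend on them.

*Remark 2 (Strength).* Theorem 3 of [1] assumes in addition that $\Gamma\subset U$ and, for the rate, that $\mathcal F$ is star-shaped about $d\phi$. Its constant $c$ satisfies (S6) even with the integral restricted to $U$, so (S7) holds with that same constant. The right side printed there is

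$$4\Big[\big(\|d\phi\|_K+(1+\sqrt2)\|\widehat{d\phi}_N\|_K\big)\,\zeta(N)+\sqrt\epsilon\Big]^2+\xi(N). \tag{S8}$$

Here $\zeta(N)$ is a misprint for $\sqrt{\zeta(N)}$, which is what the argument in [1] yields. After that correction, (S8) is at least the right side of (S7). So Theorem 1 contains the original theorem.

*Remark 3 (The square root is necessary).* Take any $f,K,U,\mu$ allowed in [1], with the $x_i$ independent of law $\mu$. The class $\mathcal F=\{a\,d\phi:0\le a\le2\}$ is compact and convex, and it satisfies (S5) with $\delta=\|d\phi\|_U$. On it $J_N=J=(a-1)^2\omega^2$, so we may take $\xi=0$.

For $s>0$ let $\eta_i=sf(x_i)$ and $\widehat{d\phi}_N=d\phi/(1+s)$. This estimate has observed cost zero, so we may take $\epsilon=0$ and $\zeta=s^2\sup_K\|f\|^2$. Its squared error is $s^2\|d\phi\|_U^2/(1+s)^2$, whereas (S8) is $O(s^4)$. Since $c$ does not depend on $s$, the uncorrected bound fails for small $s$.

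*Proof of Theorem 1.* **Compactness.** For each $r>0$ there is $m(r)>0$ such that

$$\beta\in\mathcal F\ \text{ and }\ \|\beta-d\phi\|_U\ge r\quad\Longrightarrow\quad J(\beta)\ge m(r). \tag{S9}$$

Otherwise $J$ tends to zero along a sequence of such forms. A subsequence converges uniformly on $K$ to a form $\beta$ that is closed on $U$, with $\|\beta-d\phi\|_U\ge r$ and $J(\beta)=0$. The continuous function $\langle\beta-d\phi,f\rangle=\langle\beta,f\rangle-\omega$ then vanishes on the support of $\mu$, hence on $U$. Since $\beta-d\phi$ is bounded on $K$, Lemma 1 gives $\beta=d\phi$ on $U$, a contradiction.

**Noise.** The triangle inequality in $\mathbb R^N$ gives $\big|\widehat J_N(\beta)^{1/2}-J_N(\beta)^{1/2}\big|\le\|\beta\|_KS_N$ for every $\beta$. Apply this to $\widehat{d\phi}_N$ and then to $d\phi$, using (S3) and $J_N(d\phi)=0$:

$$\begin{aligned}
J_N(\widehat{d\phi}_N)^{1/2}&\le\widehat J_N(d\phi)^{1/2}+\sqrt\epsilon+\|\widehat{d\phi}_N\|_KS_N\\
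&\le\big(\|d\phi\|_K+\|\widehat{d\phi}_N\|_K\big)S_N+\sqrt\epsilon.
\end{aligned} \tag{S10}$$

**Part (a).** By (S4), almost surely $\limsup_N S_N^2\le\kappa$ and $J(\widehat{d\phi}_N)-J_N(\widehat{d\phi}_N)\to0$. So (S10) gives

$$\limsup_{N\to\infty}J(\widehat{d\phi}_N)\le\big(2M\sqrt\kappa+\sqrt\epsilon\big)^2\le(4M^2+1)(\kappa+\epsilon).$$

If $\kappa+\epsilon<\sigma:=m(r)/(4M^2+1)$, then eventually $J(\widehat{d\phi}_N)<m(r)$, and (S9) forces $\|\widehat{d\phi}_N-d\phi\|_U<r$.

**Part (b).** Let $\beta\in\mathcal F$ and $e:=\|\beta-d\phi\|_U$. Inequality (S6) is trivial if $e=0$. Otherwise the form $\beta':=d\phi+(\delta/e)(\beta-d\phi)$ has $\|\beta'-d\phi\|_U=\delta$, so it belongs to $\mathcal F$ by (S5). By (S9) and (1),

$$m(\delta)\le J(\beta')=(\delta/e)^2J(\beta).$$

This is (S6) with $c=m(\delta)/\delta^2$. For any $c$ satisfying (S6),

$$c\,\|\widehat{d\phi}_N-d\phi\|_U^2\le J(\widehat{d\phi}_N)\le J_N(\widehat{d\phi}_N)+\xi(N),$$

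and (S10) with $S_N\le\sqrt{\zeta(N)}$ gives (S7). Bounding both norms by $M_0$ gives the last assertion. ∎
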